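# A Sharp Asymptotic Bound on the Cover Time of Non-backtracking Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-backtracking walks are used in graph learning because they are expected to explore a graph faster than simple random walks. However, for the time needed to visit every node, this advantage has been established only on special graph families. In this work, we consider all finite connected graphs of maximum degree at most $\Delta$, where $\Delta\ge3$. We prove that the non-backtracking cover time is at most $\frac{\Delta-2}{\Delta-1}+o(1)$ times the simple one, provided that the maximal access time of the simple walk is of smaller order than its cover time. The constant is optimal for every $\Delta$. Furthermore, every finite irreducible Markov chain has cover time at most $1+o(1)$ times that of its additive symmetrization, under the same proviso on the symmetrization. Both results come with explicit error terms that hold without the proviso. They follow from a new subgaussian comparison theorem for Gaussian free fields whose leading constant is one.

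## 1 Introduction

Forbidding a walk to reverse its last step is a common design choice in graph learning. Park et al. (2024) build it into message passing. They argue that a network aligned with a faster walk should suffer less from over-squashing, and they prove that non-backtracking does not increase access times on trees. Architectures that read sampled walks use the same rule (Tönshoff et al., 2023; Chen et al., 2024). For these models a key quantity is the *cover time*, since a model cannot use a part of the graph that its walk has not seen (Kim et al., 2024).

However, the effect of non-backtracking on the cover time of a general graph is poorly understood. Cooper & Frieze (2005; 2016) showed that it multiplies the cover time of a random $d$-regular graph by $\frac{d-2}{d-1}+o(1)$. The general theory of cover times (Ding et al., 2012; Zhai, 2018) relies on reversibility, which the non-backtracking walk lacks. Generic chaining loses a constant factor, so it cannot decide which walk is faster.

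**Contribution.** Let $t_{\rm cov}$ and $\tilde t_{\rm cov}$ be the cover times of the simple and non-backtracking walks, where the latter turns back only at leaves. Let $t_{\rm hit}$ be the maximal access time of the simple walk. For every finite connected graph of maximum degree at most $\Delta$, where $\Delta\ge 3$, we prove
$$
\tilde t_{\rm cov}\le\left(\frac{\Delta-2}{\Delta-1}+C\Big(\frac{t_{\rm hit}}{t_{\rm cov}}\Big)^{1/18}\right)t_{\rm cov},
$$
with a universal constant $C$.

The error vanishes when $t_{\rm hit}=o(t_{\rm cov})$. This is the regime in which the cover time concentrates (Aldous, 1991). It includes bounded-degree expanders, tori of dimension at least two, and complete binary trees. In this regime, the speed-up found on random regular graphs is the smallest one possible for the given maximum degree. For example, on cubic graphs the asymptotic speed-up lies between two and three.

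Our results are the following:

- We prove the bound above and show that its leading constant is optimal (Theorem 1 and Proposition 2).
- We prove the analogous bound, with leading constant one, between a finite irreducible Markov chain and its additive symmetrization (Theorem 2).
- We show that a process with the tail bounds of a Gaussian free field has, to leading order, no larger maximum than the field, when the expected maximum of the field is large compared with its standard deviations (Theorem 3).

## 2 Related works

**Non-backtracking Walks.** Comparisons with the simple walk are known for mixing rates on regular graphs (Alon et al., 2007), asymptotic variances (Neal, 2004), recurrence (Hermon, 2019), and Kemeny's constant on regular and biregular graphs (Breen et al., 2022). Fasino et al. (2023) study access times and report numerical gains. The closest result to Theorem 1 is that of Cooper & Frieze (2016), which provides our extremal example.

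**Cover Times.** Ding et al. (2012) determined the cover time of a reversible chain up to constants through the Gaussian free field. Ding (2014) and Zhai (2018) obtained the leading constant when $t_{\rm hit}=o(t_{\rm cov})$. Symmetrizing a chain cannot decrease its commute times (Doyle & Steiner, 2011) or increase its capacities (Gaudillière & Landim, 2014). For cover times, Ding & Anantharam (2025, Theorem 5.2) prove a comparison that loses a factor $O(\log\gamma)$, where $\gamma$ depends on the chain. Theorem 2 has leading constant one.

**Subgaussian Comparison.** Talagrand (1987) bounds the maximum of a subgaussian process by a constant multiple of the Gaussian maximum; see arXiv:2612.31552 for a recent approach through estimation. For general Gaussian processes this constant exceeds one.

Our proof borrows several ideas. It uses the law of the maximizer (Fernique, 1975), chaining along random approximations (Zhou et al., 2022), decompositions into nonnegative covariance kernels (Kahane, 1985), and the innovation process of filtering theory. Lemma 1 adapts the entropy argument of Donsker & Varadhan (1975). The elimination of edge variables in Lemma 2(a) is of the kind used in weighted Ihara–Bass formulas (Watanabe & Fukumizu, 2009).

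## 3 Non-backtracking Walks and Electrical Networks

Let $\mathcal G=(V,E)$ be a finite connected simple graph with at least two nodes and degrees $d_v$. The first step of the non-backtracking walk is uniform. After a step $u\to v$, it moves to a neighbor $w$ of $v$ with probability
$$
Q_v(u,w)=\frac{\mathbf 1\{w\ne u\}}{d_v-1}\quad(d_v\ge2),\qquad Q_v(u,u)=1\quad(d_v=1).
$$
This is the begrudgingly backtracking walk used by Park et al. (2024). The cover time of a walk is the expected time to visit every node, maximized over the starting node. Throughout, $C$ denotes a universal constant that may change from line to line.

### 3.1 Motivation from Gaussian Free Fields

A *network* is a finite set $V$ with $|V|\ge2$ and symmetric conductances $c(x,y)\ge0$ of connected support. Loops are allowed, and $\mathcal G$ is the network with unit conductances on its edges. Define
$$
\mathcal D(f)=\tfrac12\sum_{x,y}c(x,y)(f(x)-f(y))^2,\qquad m=\tfrac12\sum_{x,y}c(x,y).
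$$
The effective resistance $R(x,y)=\sup_f (f(x)-f(y))^2/\mathcal D(f)$ is a metric, and we write $R_*$ for its maximum.

The *Gaussian free field* rooted at $o$ is the centered Gaussian vector $\eta$ with $\eta_o=0$ and $\mathbb E(\eta_x-\eta_y)^2=R(x,y)$. The number $M=\mathbb E\max_x\eta_x$ does not depend on $o$. The following is a consequence of results of Lupu (2016) and Zhai (2018).

**Proposition 1.** *For the random walk on any network, $mR_*\le t_{\rm hit}\le t_{\rm cov}$ and $mM^2\le t_{\rm cov}+t_{\rm hit}$.*

Hence, it suffices to bound $\tilde t_{\rm cov}$ by the right multiple of $mM^2$. In place of an isomorphism theorem, we use the following tail condition.

**Definition 1.** A *box* is a product $I=\prod_{x\in V} I_x$ of nonempty closed intervals, possibly unbounded, with $I_o=\{0\}$. A random function $F:V\to\mathbb R$ with $F(o)=0$ is *dominated* by the network if every box satisfies
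$$
\mathbb P(F\in I)\le3\exp\Big(-\tfrac12\min_{f\in I}\mathcal D(f)\Big).
$$

### 3.2 Method Description

We observe the walk on one set $A\subseteq V$ at a time, where $o\in A$ and $|A|\ge2$.

**The Network of Segments.** A *segment* is a walk $\gamma=(v_0,\dots,v_n)$ with $n\ge1$, whose endpoints lie in $A$ and whose interior nodes do not. Its weight is
$$
w(\gamma)=\prod_{0<i<n}Q_{v_i}(v_{i-1},v_{i+1}).
$$
Let $c_A(a,b)$ be the total weight of the segments from $a$ to $b$. Reversal preserves weights, so $c_A$ is a network on $A$. We write $\mathcal D_A$, $R_A$ and $M_A$ for its energy, resistance and expected maximum.

**Local Times.** Let $td_o$ be a positive integer. A *round* is the non-backtracking walk from $o$, stopped at its $(td_o)$-th return. Let $L(v)$ be the number of departures from $v$ during the round, divided by $d_v$. Thus $L(o)=t$.

**Lemma 1 (Domination).** *The restriction of $F=\sqrt{2t}-\sqrt{2L}$ to $A$ is dominated by the network $c_A$.*

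**Lemma 2 (Resistance gain).** *Let $x,y\in A$ be distinct, and let $\theta$ be the unit current flow from $x$ to $y$ in $\mathcal G$.*

*(a) We have*
$$
R_A(x,y)\le\sum_{e\in E}\Big(1-\sum_{v\in e\setminus A}\frac1{d_v}\Big)\theta_e^2\le R(x,y).
$$

*(b) Let $\Delta\ge3$ and $k\ge1$ be integers. If all degrees are at most $\Delta$ and distinct nodes of $A$ are at distance greater than $2k$, then*
$$
R_A(x,y)\le\frac{\Delta-2}{\Delta-1}\cdot\frac{R(x,y)}{1-(\Delta-1)^{-k}}.
$$

The choice $A=V$ gives no gain. We therefore split $V$ into a bounded number of well-separated sets and cover each of them. The proofs for this section are in Appendix A.

## 4 Theoretical Analysis

### 4.1 Cover Time of Non-backtracking Walks

**Theorem 1.** *Let $\Delta\ge3$. Every finite connected simple graph of maximum degree at most $\Delta$ satisfies*
$$
\tilde t_{\rm cov}\le\frac{\Delta-2}{\Delta-1}\,t_{\rm cov}+C\,t_{\rm cov}^{17/18}\,t_{\rm hit}^{1/18}.
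$$

The constant $C$ does not depend on $\Delta$. In particular, $\tilde t_{\rm cov}\le Ct_{\rm cov}$ on every graph. Some error term is necessary, since $K_4$ has $\tilde t_{\rm cov}=4$ and $t_{\rm cov}=11/2$.

**Proposition 2 (Sharpness).** *Fix $d\ge3$.*

*(a) Along any sequence of connected $d$-regular graphs with $t_{\rm hit}=o(t_{\rm cov})$,*
$$
\frac{d-2}{d}\le\frac{\tilde t_{\rm cov}}{t_{\rm cov}}\le\frac{d-2}{d-1}+o(1).
$$

*(b) Random $d$-regular graphs attain the upper bound. Hence the leading constant in Theorem 1 cannot be lowered for any $\Delta$.*

*(c) The tori $\mathbb Z_n^2$ attain the lower bound for $d=4$. For them, $\tilde t_{\rm cov}\sim\frac2\pi n^2(\log n)^2$.*

The lower bound in (a) comes from a classical coupling, and the asymptotics in (b) are due to Cooper and Frieze. The proofs are in Appendix B.

### 4.2 Cover Time of Non-reversible Chains

Let $P$ be an irreducible transition matrix with stationary law $\pi$. Its additive symmetrization is $P_s=(P+P^*)/2$, where $P^*(x,y)=\pi_yP(y,x)/\pi_x$.

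**Theorem 2.** *Every finite irreducible chain satisfies*
$$
t_{\rm cov}(P)\le t_{\rm cov}(P_s)+C\,t_{\rm cov}(P_s)^{17/18}\,t_{\rm hit}(P_s)^{1/18}.
$$

For example, consider graphs with even degrees and $t_{\rm hit}=o(t_{\rm cov})$. No Eulerian orientation of their edges increases the cover time to leading order. The proof is in Appendix B.

### 4.3 Comparison with the Gaussian Free Field

Both theorems rest on the following result.

**Theorem 3.** *There is a universal $\varepsilon_0>0$ with the following property. If $F$ is dominated by a network and $0<\varepsilon\le\varepsilon_0$, then*
$$
\mathbb P\Big(\max_xF(x)>(1+C\varepsilon)M+C\varepsilon^{-8}\sqrt{R_*}\Big)\le e^{-1/\varepsilon}.
$$

By the Chernoff bound, the theorem applies whenever $\mathbb Ee^{\langle\alpha,F\rangle}\le\mathbb Ee^{\langle\alpha,\eta\rangle}$ for all $\alpha$. Its analogue for general Gaussian processes is false. Indeed, consider $\langle x,\xi\rangle$ for $x\in\{\pm1\}^n$. The maximum is $n$ when $\xi$ consists of random signs, and about $\sqrt{2/\pi}\,n$ when $\xi$ is standard Gaussian.

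The proof, in Appendix C, uses the fact that the resolvents of a network are Markov kernels after normalization. This gives approximations of the maximizer of $F$ that carry little information. It also shows that the scales of the free field decorrelate at exactly the same information levels, so no constant is lost.

## 5 Conclusion

We have determined the worst-case ratio between the non-backtracking and simple cover times for each maximum degree $\Delta\ge3$, in the regime $t_{\rm hit}=o(t_{\rm cov})$. When $t_{\rm hit}$ is comparable to $t_{\rm cov}$, our bounds give only a constant factor. We do not know whether $\tilde t_{\rm cov}\le t_{\rm cov}$ holds on every graph. We also leave open an asymptotic formula for $\tilde t_{\rm cov}$ on general graphs.

## References

- D. Aldous. Threshold limits for cover times. *J. Theoret. Probab.*, 1991.
- N. Alon, I. Benjamini, E. Lubetzky, S. Sodin. Non-backtracking random walks mix faster. *Commun. Contemp. Math.*, 2007.
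- J. Breen, N. Faught, C. Glover, M. Kempton, A. Knudson, A. Oveson. Kemeny's constant for non-backtracking random walks. arXiv:2203.12049, 2022.
- D. Chen, T. H. Schulz, K. Borgwardt. Learning long range dependencies on graphs via random walks. arXiv:2406.03386, 2024.
- C. Cooper, A. Frieze. The cover time of random regular graphs. *SIAM J. Discrete Math.*, 2005.
- C. Cooper, A. Frieze. Vacant sets and vacant nets: component structures induced by a random walk. *SIAM J. Discrete Math.*, 2016. arXiv:1404.4403.
- A. Dembo, Y. Peres, J. Rosen, O. Zeitouni. Cover times for Brownian motion and random walks in two dimensions. *Ann. Math.*, 2004.
- J. Ding. Asymptotics of cover times via Gaussian free fields: bounded-degree graphs and general trees. *Ann. Probab.*, 2014.
- J. Ding, J. R. Lee, Y. Peres. Cover times, blanket times, and majorizing measures. *Ann. Math.*, 2012.
- Q. Ding, V. Anantharam. The density formula approach for non-reversible isomorphism theorems, with applications. arXiv:2503.12859, 2025.
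- M. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.
- P. Doyle, J. Steiner. Commuting time geometry of ergodic Markov chains. Preprint, 2011.
- D. Fasino, A. Tonetto, F. Tudisco. Hitting times for second-order random walks. *European J. Appl. Math.*, 2023.
- X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. Lecture Notes in Math. 480, 1975.
- A. Gaudillière, C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Related Fields*, 2014.
- J. Hermon. Reversibility of the non-backtracking random walk. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
- *Information, estimation and the sub-Gaussian comparison theorem.* arXiv:2612.31552, 2026.
- J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, 1985.
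- J. Kim et al. Revisiting random walks for learning on graphs. arXiv:2407.01214, 2024.
- T. Lupu. From loop clusters and random interlacements to the free field. *Ann. Probab.*, 2016.
- R. Neal. Improving asymptotic variance of MCMC estimators: non-reversible chains are better. Technical report, 2004.
- S. Park, N. Ryu, G. Kim, D. Woo, S.-Y. Yun, S. Ahn. Non-backtracking graph neural networks. *TMLR*, 2024. arXiv:2310.07430.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- J. Tönshoff, M. Ritzert, H. Wolf, M. Grohe. Walking out of the Weisfeiler Leman hierarchy: graph learning beyond message passing. *TMLR*, 2023.
- Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NeurIPS*, 2009.
- A. Zhai. Exponential concentration of cover times. *Electron. J. Probab.*, 2018. arXiv:1407.7617.
- R. Zhou, C. Tian, T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. *ISIT*, 2022.

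## A Proofs for Section 3

### A.1 Preliminaries

Each matrix $Q_v$ is symmetric and stochastic. By Cauchy–Schwarz, it satisfies
$$
g^\top Q_vg\le\frac1{d_v}\Big(\sum_ug(u)\Big)^2. \tag{1}
$$

The non-backtracking walk is a doubly stochastic chain on directed edges, so all its states are recurrent. Suppose a recurrent class contains $u\to v$. Then it contains $v\to w$ for every neighbor $w\ne u$ of $v$, and it contains an edge pointing to $u$. The set of nodes visited by the class is thus closed under adjacency, so it equals $V$.

Two facts follow. First, the weights of the segments with a given first edge sum to one. Second, the uniform law on the edges leaving $o$ is stationary for the return chain, and Kac's formula gives mean return time $2m/d_o$. Hence a round has mean length $2mt$.

We also use two standard Gaussian inequalities.

- **Sudakov–Fernique.** If the increments of one centered Gaussian vector have no larger variances than those of another, then its expected maximum is no larger.
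- **Sudakov minoration.** If $N$ nodes have pairwise resistances at least $r$, then $r\log N\le CM^2$.

### A.2 Proof of Proposition 1

The commute time between $x$ and $y$ is $2mR(x,y)$, which gives $mR_*\le t_{\rm hit}$. The bound $t_{\rm hit}\le t_{\rm cov}$ is immediate.

Run the walk from $o$ with unit exponential holding times. The local time at $x$ is the time spent there divided by $\sum_yc(x,y)$. Let $\ell_t$ be the field of local times at the moment when the local time at $o$ reaches $t$. Zhai (2018, Theorem 3.1) states that $\sqrt{2\ell_t}$ is stochastically smaller, as a vector, than $\max(\eta+\sqrt{2t},0)$.

Let $\sigma$ be the first return to $o$ after covering, and let $U$ be the local time at $o$ at time $\sigma$. Then
$$
\mathbb P(U\ge t)\ge\mathbb P(\min\ell_t=0)\ge\mathbb P(\min\eta\le-\sqrt{2t}).
$$
Integrating gives $\mathbb EU\ge\mathbb E(\min\eta)^2/2\ge M^2/2$. The occupation identity for a stopping time that ends at the starting point gives $\mathbb E\sigma=2m\,\mathbb EU$. Finally, $\mathbb E\sigma\le t_{\rm cov}+t_{\rm hit}$. ∎

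### A.3 Proof of Lemma 1

Let $I$ be a box on $A$ such that $\mathcal B=\{F|_A\in I\}$ has positive probability. Put $\ell=\mathbb E[L\mid\mathcal B]$ on $A$. The event $\mathcal B$ restricts each $L(a)$ to an interval, so $\sqrt{2t}-\sqrt{2\ell}\in I$. It therefore suffices to prove
$$
\mathcal D_A(\sqrt\ell)\le1+\log\frac1{\mathbb P(\mathcal B)}. \tag{2}
$$

**Reversal.** Cut the round into segments. Let $q(\gamma)$ be the mean number of occurrences of $\gamma$, conditionally on $\mathcal B$. Reversing a round preserves its probability and its local times. Hence $q$ is invariant under reversal of segments.

For $a\in A$ with $\ell(a)>0$, define
$$
g_a(v)=\frac1{\ell(a)}\sum_{\gamma\text{ with first edge }a\to v}q(\gamma).
$$
Then $\sum_vg_a(v)=d_a$. By reversal, the conditional mean number of arrivals at $a$ from $u$ is $\ell(a)g_a(u)$.

**A Tilted Walk.** We define a subprobability law $\mathbb P'$ on rounds. The first segment is $\gamma$ with probability $q(\gamma)/(d_o\ell(o))$. After an arrival at $a$ from $u$, a segment $\gamma$ with first edge $a\to v$ is chosen with probability
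$$
\frac{Q_a(u,v)\,q(\gamma)}{\ell(a)\,(Q_ag_a)(u)}.
$$
The walk is killed if a denominator vanishes. This does not happen on any round in $\mathcal B$ of positive probability. Under $\mathbb P$, the corresponding probabilities are $w(\gamma)/d_o$ and $Q_a(u,v)w(\gamma)$.

Write $\gamma_-$ and $\gamma_+$ for the endpoints of $\gamma$. Jensen's inequality gives
$$
\log\frac1{\mathbb P(\mathcal B)}\ge\mathbb E\Big[\log\frac{d\mathbb P'}{d\mathbb P}\,\Big|\,\mathcal B\Big]
=\sum_\gamma q(\gamma)\log\frac{q(\gamma)}{w(\gamma)\ell(\gamma_-)}-\mathbb E\Big[\sum_{u\to a}\log(Q_ag_a)(u)\,\Big|\,\mathcal B\Big].
$$
The last sum runs over all arrivals in $A$ except the final one. The first series converges absolutely, because $q/w$ is bounded and $\sum_\gamma w(\gamma)<\infty$.

In the last sum, use $\log z\le z-1$. The final arrival has $z-1\ge-1$, so including it costs at most one. By (1), the last expectation is at most
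$$
1+\sum_{a:\,\ell(a)>0}\ell(a)\big(g_a^\top Q_ag_a-d_a\big)\le1.
$$

In the first series, reversal invariance lets us replace $\ell(\gamma_-)$ by $\sqrt{\ell(\gamma_-)\ell(\gamma_+)}$. Since $q\log(q/p)\ge q-p$, the series is at least
$$
\sum_ad_a\ell(a)-\sum_{a,b}c_A(a,b)\sqrt{\ell(a)\ell(b)}=\mathcal D_A(\sqrt\ell).
$$
Here we used $\sum_bc_A(a,b)=d_a$. This proves (2). ∎

### A.4 Proof of Lemma 2

**Part (a).** Fix $f:A\to\mathbb R$. Start the walk with the step $u\to v$, and let $H(u,v)$ be the mean value of $f$ at its first arrival in $A$. For $v\notin A$, define $f(v)=d_v^{-1}\sum_wH(v,w)$. Set
$$
j(v,w)=H(v,w)-H(w,v),\qquad s_v=\frac{\mathbf 1\{v\notin A\}}{d_v}.
$$

For $v\notin A$, we have $H(\cdot,v)=Q_vH(v,\cdot)$. This gives $\sum_wj(v,w)=0$ and
$$
H(w,v)=f(v)-s_v\,j(v,w).
$$
The last identity also holds for $v\in A$. Applying it at both ends of an edge $e=\{v,w\}$ yields
$$
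r_e\,j(v,w)=f(w)-f(v),\qquad r_e=1-s_v-s_w.
$$
Since $j$ has no divergence outside $A$,
$$
\mathcal D_A(f)=\sum_{a\in A}f(a)\sum_{w\sim a}\big(f(a)-H(a,w)\big)=-\sum_{v\in V}f(v)\sum_{w\sim v}j(v,w)=\sum_er_ej_e^2.
$$

If $r_e<0$, then $e$ ends at a leaf outside $A$, so $j_e=\theta_e=0$. We may therefore apply Cauchy–Schwarz:
$$
(f(y)-f(x))^2=\Big(\sum_er_e\theta_ej_e\Big)^2\le\mathcal D_A(f)\sum_er_e\theta_e^2.
$$
Together with $\sum_e\theta_e^2=R(x,y)$, this proves (a).

**Part (b).** Put $\Sigma=\sum_{a\in A}\sum_{e\ni a}\theta_e^2$. Since all degrees are at most $\Delta$, part (a) gives
$$
R_A(x,y)\le\Big(1-\frac2\Delta\Big)R(x,y)+\frac\Sigma\Delta. \tag{3}
$$

The current flow is acyclic. Hence there is a random simple path $\omega$ from $x$ to $y$ with $\mathbb P(e\in\omega)=|\theta_e|$.

Suppose $a\in A$ and $\omega$ contains an edge $e\ni a$. Follow $\omega$ from $a$ across $e$, forwards or backwards as required. The path continues for more than $2k$ steps, because it ends at another node of $A$. For $0\le i<k$, let $p(a,e,i,e')$ be the probability that $e\in\omega$ and that the $(i+1)$-th edge so traversed is $e'$.

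For fixed $e'$, these events are disjoint. Indeed, the separation of $A$ determines $a$, and then $\omega$ determines $e$ and $i$. Thus
$$
\theta_{e'}^2\ge\sum_{a,e,i}p(a,e,i,e')^2.
$$
For fixed $(a,e,i)$, the probabilities sum to $|\theta_e|$, and at most $(\Delta-1)^i$ of them are nonzero. Summing over $e'$ and using Cauchy–Schwarz, we get
$$
R(x,y)\ge\Sigma\sum_{i=0}^{k-1}(\Delta-1)^{-i}=\Sigma\,\frac{\Delta-1}{\Delta-2}\big(1-(\Delta-1)^{-k}\big).
$$
Substitute this into (3), and use $\frac{\Delta-2}{\Delta}\big(1+\frac1{\Delta-1}\big)=\frac{\Delta-2}{\Delta-1}$. ∎

## B Proofs for Sections 4.1 and 4.2

In this section we use Theorem 3, which is proved independently in Appendix C. We decrease $\varepsilon_0$ when necessary.

### B.1 From Resistances to Cover Times

**Lemma 3.** *Let $0<\varepsilon\le\varepsilon_0$ and $0<\beta\le2$. Suppose that, for every $o$, the set $V$ is a union of at most $\varepsilon e^{1/\varepsilon}$ sets $A$ with $o\in A$ and $|A|\ge2$. Suppose that each such set satisfies either $|A|=2$ or $R_A\le\beta R$ on $A\times A$. Then*
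$$
\tilde t_{\rm cov}\le(\beta+C\varepsilon)t_{\rm cov}+C\varepsilon^{-17}t_{\rm hit}.
$$

*Proof.* Fix the starting node $o$. Lemma 2(a) and the Sudakov–Fernique inequality give $\max R_A\le R_*$ and $M_A\le\sqrt\beta M+\sqrt{R_*}$ for each set. Put
$$
h=(1+C\varepsilon)\sqrt\beta M+C\varepsilon^{-8}\sqrt{R_*},
$$
with $C$ large enough that $h$ exceeds the threshold of Theorem 3 for each network $c_A$. Let $t$ be the smallest multiple of $1/d_o$ with $2t>h^2$. Since $R_*\ge1/d_o$, we have $2t\le h^2+2R_*$.

A node missed by the round has $F=\sqrt{2t}>h$. By Lemma 1, Theorem 3 and a union bound, the round misses some node with probability at most $\varepsilon$.

Now run consecutive rounds until one of them covers $V$. Given the past, each possible first edge of a new round has probability at most $2/d_o$. Thus the conditional law of that round is at most twice the law of the first round. The total expected time is at most
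$$
2mt\Big(1+\sum_{i\ge1}(2\varepsilon)^i\Big)\le\frac{m(h^2+2R_*)}{1-2\varepsilon}\le(\beta+C\varepsilon)mM^2+C\varepsilon^{-17}mR_*.
$$
Proposition 1 completes the proof. ∎

### B.2 Proof of Theorem 1

We verify the hypothesis of Lemma 3 with $\beta=\frac{\Delta-2}{\Delta-1}(1-2\varepsilon)^{-1}$. If $\Delta>1/\varepsilon$, then $\beta\ge1$, and the single set $A=V$ suffices.

Otherwise, let $k$ be minimal with $(\Delta-1)^k\ge1/\varepsilon$. Then $(\Delta-1)^k\le\varepsilon^{-2}$, so a ball of radius $2k$ has at most $3\varepsilon^{-4}$ nodes. Greedily color the nodes at distance greater than $2k$ from $o$ with at most $3\varepsilon^{-4}$ colors, so that nodes of equal color are at distance greater than $2k$.

Add $o$ to each nonempty color class. By Lemma 2(b), these sets satisfy $R_A\le\beta R$. For each remaining node $x\ne o$, use the set $\{o,x\}$. In total there are at most $6\varepsilon^{-4}\le\varepsilon e^{1/\varepsilon}$ sets.

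The theorem follows from Lemma 3 with $\varepsilon=\varepsilon_0(t_{\rm hit}/t_{\rm cov})^{1/18}$. ∎

### B.3 Proof of Proposition 2

**Part (a).** The upper bound is Theorem 1. For the lower bound, lift the simple walk to the $d$-regular tree. It escapes along a uniform ray $(\xi_n)$, whose projection is a non-backtracking walk on $\mathcal G$.

Given the ray, the walk steps towards its end with probability $(d-1)/d$ and away from it with probability $1/d$. It therefore first reaches $\xi_n$ after a mean time of $nd/(d-2)$. By then it has visited $\xi_0,\dots,\xi_n$. Take $n$ to be the time at which the projected ray covers $\mathcal G$. Averaging gives $t_{\rm cov}\le\frac d{d-2}\tilde t_{\rm cov}$.

**Part (b).** With high probability, a random $d$-regular graph on $n$ nodes is an expander, so $t_{\rm hit}=O(n)$. Also with high probability, $t_{\rm cov}\sim\frac{d-1}{d-2}n\log n$ (Cooper & Frieze, 2005) and $\tilde t_{\rm cov}\sim n\log n$ (Cooper & Frieze, 2016, Theorem 3).

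**Part (c).** On $\mathbb Z_n^2$ we have $t_{\rm hit}=O(n^2\log n)$ and $t_{\rm cov}\sim\frac4\pi n^2(\log n)^2$ (Dembo et al., 2004). Fix a large $k$ and let $n>2k$. Let $A$ have pairwise distances greater than $2k$. We bound $\Sigma$ in (3).

The nodes $x$ and $y$ contribute at most one each. Let $a\in A\setminus\{x,y\}$, and let $s$ be one of the four unit steps. The function $z\mapsto\theta(z,z+s)$ is harmonic within distance $k$ of $a$. Hence
$$
\theta(a,a+s)^2\le\sum_zp_k(a,z)\,\theta(z,z+s)^2,
$$
where $p_k\le C/k$ is the $k$-step kernel of the simple walk. The supports of $p_k(a,\cdot)$ are disjoint for different $a$, so $\Sigma\le2+CR(x,y)/k$.

The Nash-Williams inequality gives $R(x,y)\ge C^{-1}\log k$. By (3), we obtain $R_A\le(\frac12+C/\log k)R$. The coloring in B.2 uses $O(k^2)$ sets. Apply Lemma 3, and let $n\to\infty$, then $\varepsilon\to0$, then $k\to\infty$. This gives $\limsup\tilde t_{\rm cov}/t_{\rm cov}\le\frac12$, which matches (a). ∎

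### B.4 Proof of Theorem 2

The chain $P_s$ is the walk on the network
$$
c(x,y)=\tfrac12\big(\pi_xP(x,y)+\pi_yP(y,x)\big),
$$
for which $2m=1$ and $R_*\ge1/\pi_o$. Define rounds and local times for $P$ with $\pi_x$ in place of $d_x$. A round again has mean length $2mt$.

We check that $F=\sqrt{2t}-\sqrt{2L}$ is dominated by $c$. Take $\mathcal B$ and $\ell$ as in A.3, with $A=V$. Let $q(x,y)$ be the conditional mean number of steps $x\to y$. Rounds are closed walks, so the row and column sums of $q$ at $x$ both equal $\pi_x\ell(x)$.

Apply Jensen's inequality with the tilted kernel $q(x,y)/(\pi_x\ell(x))$. Using the equality of row and column sums, we get
$$
\log\frac1{\mathbb P(\mathcal B)}\ge\sum_{x,y}q(x,y)\log\frac{q(x,y)}{\pi_xP(x,y)\sqrt{\ell(x)\ell(y)}}\ge\mathcal D(\sqrt\ell).
$$
Thus $F$ is dominated. Consecutive rounds are independent, so the proof of Lemma 3 applies with the single set $V$ and $\beta=1$. Choose $\varepsilon$ as in B.2. ∎

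## C Proofs for Section 4.3

We prove Theorem 3 in the following steps.

1. We decompose the network into scales, using its resolvents with respect to a probability measure $\mu$ (C.1).
2. We show that the free field can realize any random profile whose cumulative energy stays below the level of each scale (C.2).
3. We show that, on a small set, $F$ is close to a function of low energy (C.3).
4. We sample small sets around the maximizer of $F$ and extract such a profile (C.4).

### C.1 Preliminaries

Multiply the conductances by $R_*$ and divide $F$ by $\sqrt{R_*}$. We may then assume $R_*=1$, so $M\ge1/\sqrt{2\pi}>1/3$.

Let $\mathcal L$ be the Laplacian, so that $f^\top\mathcal Lf=\mathcal D(f)$. For a vector $\alpha$ with sum zero, define
$$
\|\alpha\|^2=\sup_f\big(2\langle\alpha,f\rangle-\mathcal D(f)\big).
$$
This Hilbert norm satisfies
$$
\|\delta_x-\delta_y\|^2=R(x,y),\qquad\|\mathcal Lf\|^2=\mathcal D(f),\qquad|\langle\alpha,f\rangle|\le\|\alpha\|\sqrt{\mathcal D(f)}.
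$$

**Resolvents.** Fix a probability measure $\mu$ of full support, and let $D=\operatorname{diag}(\mu)$. For $\lambda>0$, put
$$
G_\lambda=(\mathcal L+\lambda D)^{-1},\qquad T_\lambda=\lambda G_\lambda D=\mathrm{Id}-G_\lambda\mathcal L.
$$
The matrix $G_\lambda$ is positive definite and has nonnegative entries. It satisfies $\alpha^\top G_\lambda\alpha\le\|\alpha\|^2$ when $\alpha$ has sum zero. The matrix $T_\lambda$ is stochastic and reversible with respect to $\mu$.

Let $(\phi_i)$ be an orthonormal basis of $L^2(\mu)$ with $\mathcal L\phi_i=\nu_iD\phi_i$, where $\phi_0=1$. Then
$$
G_\lambda=\sum_{i\ge0}\frac{\phi_i\phi_i^\top}{\lambda+\nu_i},\qquad T_\lambda\phi_i=\frac{\lambda}{\lambda+\nu_i}\phi_i,\qquad\|\alpha\|^2=\sum_{i\ge1}\frac{\langle\alpha,\phi_i\rangle^2}{\nu_i}. \tag{4}
$$
Averaging $R(x,y)$ over $\mu\otimes\mu$ gives $\sum_{i\ge1}\nu_i^{-1}\le\frac12$.

**Lemma 4.** *If $\lambda=e^u$ and $u\ge1$, then*
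$$
G_\lambda(x,y)\le1+\frac1\lambda\quad\text{for all }x,y,\qquad\sum_x\mu(x)G_\lambda(x,x)\le\frac{CM^2}{u}.
$$

*Proof.* Let $U\ni x$ be a set of resistance diameter at most $r$. Comparing $f(x)$ with the $\mu$-average of $f$ over $U$ gives
$$
|f(x)|\le\sqrt{r\mathcal D(f)}+\sqrt{f^\top Df/\mu(U)}.
$$
By Cauchy–Schwarz,
$$
G_\lambda(x,x)=\sup_f\frac{f(x)^2}{\mathcal D(f)+\lambda f^\top Df}\le r+\frac1{\lambda\mu(U)}.
$$
Taking $U=V$ and using positive definiteness proves the first bound.

Apply Sudakov minoration to a maximal separated set. It gives a partition of $V$ into at most $e^{u/2}$ cells of diameter at most $CM^2/u$. Summing over the cells bounds the second quantity by $CM^2/u+e^{-u/2}$, which is at most $CM^2/u$ for a larger $C$. ∎

**Scales.** For $k\ge0$, let
$$
u_k=\varepsilon^{-16}(1+\varepsilon)^k,\qquad\lambda_k=e^{u_k},
$$
and abbreviate $G_k=G_{\lambda_k}$ and $T_k=T_{\lambda_k}$. We repeatedly use
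$$
\varepsilon\ge u_k^{-1/16},\qquad\sum_{k\ge0}u_k^{-p}\le C\varepsilon^{16p-1}\quad(\tfrac18\le p\le1). \tag{5}
$$

For $k\ge1$, define
$$
\Gamma_k=G_{k-1}-G_k=(\lambda_k-\lambda_{k-1})G_{k-1}DG_k.
$$
This matrix is positive definite by (4). The product formula shows that its entries are nonnegative. They are bounded by those of $G_{k-1}$, so
$$
0\le\Gamma_k(x,y)\le2,\qquad\sum_x\mu(x)\Gamma_k(x,y)\le e^{-u_{k-1}}. \tag{6}
$$

Moreover, $T_j-T_{j-1}=\Gamma_j\mathcal L$. Cauchy–Schwarz for each form $\Gamma_j$ gives, for all $f$ and $x$,
$$
\sum_{j=1}^k\frac{\big(T_jf(x)-T_{j-1}f(x)\big)^2}{\Gamma_j(x,x)}\le\sum_{j=1}^k(\mathcal Lf)^\top\Gamma_j\mathcal Lf\le(\mathcal Lf)^\top G_0\mathcal Lf\le\mathcal D(f). \tag{7}
$$

### C.2 A Lower Bound for the Gaussian Maximum

**Lemma 5.** *Let $(X,a_1,\dots,a_K)$ be random, with $X\sim\mu$. Suppose that almost surely, for every $1\le k\le K$,*
$$
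|a_k|\le u_k^2,\qquad\sum_{j=1}^ka_j^2\,\Gamma_j(X,X)\le2(1-2\varepsilon)u_{k-1}.
$$
*Then $\mathbb E\sum_{k=1}^Ka_k\Gamma_k(X,X)\le M+1$.*

*Proof.* Write $\Gamma_k(x,y)=\langle v_k(x),v_k(y)\rangle$ with $v_k(x)\in\mathbb R^V$. Let $B$ be a standard Brownian motion in $\mathbb R^V$, independent of $(X,a)$. Define
$$
g_s=a_kv_k(X)\quad\text{for }s\in(k-1,k],\qquad Y_s=B_s+\int_0^sg_r\,dr.
$$
Let $(\mathcal F_s)$ be the filtration of $Y$, and put $\hat g_s=\mathbb E[g_s\mid\mathcal F_s]$. The innovation process
$$
\hat B_s=Y_s-\int_0^s\hat g_r\,dr
$$
is a continuous $\mathcal F_s$-martingale with the quadratic variation of $B$. By Lévy's characterization, it is a standard Brownian motion.

Consequently,
$$
\zeta(x)=\sum_{k=1}^K\langle v_k(x),\hat B_k-\hat B_{k-1}\rangle
$$
is a centered Gaussian vector with covariance $G_0-G_K$. Its increments have variances at most $R(x,y)$. By the Sudakov–Fernique inequality and the independence of $B$ and $X$,
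$$
M\ge\mathbb E\zeta(X)=\mathbb E\sum_ka_k\Gamma_k(X,X)-\sum_k\int_{k-1}^k\mathbb E\langle v_k(X),\hat g_s\rangle\,ds. \tag{8}
$$

Fix $s\in(k-1,k]$. Let $p_s$ be the conditional law of $X$ given $\mathcal F_s$, viewed as a function of the path of $Y$. Put
$$
\Xi=\tfrac12\sum_y\Gamma_k(X,y)\,p_s(y)\in[0,1].
$$
Since $\Gamma_k$ has nonnegative entries, $\mathbb E\langle v_k(X),\hat g_s\rangle\le2u_k^2\,\mathbb E\Xi$.

Let $\mathbb E_0$ refer to the law under which $(X,a)$ is unchanged and $Y$ is an independent Brownian motion. By (6), $\mathbb E_0\Xi\le e^{-u_{k-1}}$. Up to time $s$, the true law has density
$$
\Lambda=\exp\Big(\int_0^s\langle g_r,dY_r\rangle-\frac12\int_0^s|g_r|^2dr\Big)
$$
with respect to this law. The energy assumption gives
$$
\big(\mathbb E_0\Lambda^{1+\varepsilon}\big)^{1/(1+\varepsilon)}\le e^{\varepsilon(1-2\varepsilon)u_{k-1}}.
$$
By Hölder's inequality and $0\le\Xi\le1$,
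$$
\mathbb E\Xi=\mathbb E_0[\Lambda\Xi]\le e^{\varepsilon(1-2\varepsilon)u_{k-1}}\,(\mathbb E_0\Xi)^{\varepsilon/(1+\varepsilon)}\le e^{-\varepsilon^2u_{k-1}}.
$$
The term subtracted in (8) is therefore at most $\sum_k2u_k^2e^{-\varepsilon^2u_{k-1}}$. By (5), this is at most one when $\varepsilon_0$ is small. ∎

### C.3 Approximation on Small Sets

**Lemma 6.** *Let $F$ be dominated, let $u\ge100$, and let $S\subseteq V$ be a fixed set with $1\le|S|\le N$. With probability at least $1-4u^{2N}e^{-u}$, there is a function $f$ with*
$$
f(o)=0,\qquad\mathcal D(f)\le2u,\qquad|f-F|\le1/u\ \text{ on }S.
$$

*Proof.* If $f(o)=0$, then $f(z)^2\le\mathcal D(f)$. Domination therefore gives $\mathbb P(|F(z)|\ge\sqrt{2u})\le6e^{-u}$ for every $z$.

Cover $[-\sqrt{2u},\sqrt{2u}]$ by at most $u^2$ closed intervals of length $1/u$. Choose one such interval for each node of $S\setminus\{o\}$, and leave the nodes outside $S\cup\{o\}$ unrestricted. This gives at most $u^{2N}$ boxes. Each box that contains no function of energy at most $2u$ has probability at most $3e^{-u}$. The total failure probability is at most $(6N+3u^{2N})e^{-u}\le4u^{2N}e^{-u}$. ∎

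### C.4 Main Result

Suppose that $\mathcal B=\{\max F\ge h\}$ has probability at least $e^{-1/\varepsilon}$. To prove Theorem 3, it suffices to show that
$$
h\le(1+C\varepsilon)M+C\varepsilon^{-8}. \tag{9}
$$

We work conditionally on $\mathcal B$. With probability $1-\varepsilon$, let $X$ be a maximizer of $F$. Otherwise, let $X$ be a uniform node. Let $\mu$ be the law of $X$, and use the scales of C.1 for this measure.

**Sampling.** Fix a large integer $K$ and set $W_{K+1}=X$. For $k=K,\dots,0$, use fresh randomness to draw
$$
W_k\sim T_{k+1}(W_{k+1},\cdot).
$$
Then draw $N_k=\lceil\sqrt{u_k}\rceil$ independent nodes $Z_{k,i}$ from $T_k(W_k,\cdot)$. All these nodes have marginal law $\mu$. Define
$$
\alpha_k=\frac1{N_k}\sum_i\delta_{Z_{k,i}},\qquad y_k=\langle\alpha_k,F\rangle,\qquad S_k=\{Z_{j,i}:j\le k\}.
$$

For the fixed network and measure, $T_\lambda=\mathrm{Id}+O(1/\lambda)$, while $N_K/\lambda_K\to0$. Choose $K$ so large that all $Z_{K,i}$ equal $X$ with probability at least $1-\varepsilon$. Then, with probability at least $1-2\varepsilon$,
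$$
y_K\ge h. \tag{10}
$$

**Low Energy on the Samples.** By Lemma 4, the conditional law of $W_k$ given $F$ is at most $(1+\lambda_{k+1})\mu$. Given $W_k$, the set $S_k$ is independent of $F$. Hence the joint law of $(F,S_k)$ is at most
$$
e^{1/\varepsilon}(1+\lambda_{k+1})
$$
times the product of the unconditioned law of $F$ and the law of $S_k$.

We have $|S_k|\le C\varepsilon^{-1}\sqrt{u_k}$. Apply Lemma 6 with $u=(1+3\varepsilon)u_k$. Since $\log\lambda_{k+1}=(1+\varepsilon)u_k$, its conclusion fails for $S_k$ with probability at most
$$
\exp\big(-2\varepsilon u_k+C\varepsilon^{-1}\sqrt{u_k}\log u_k\big)\le e^{-\varepsilon u_k},
$$
where we used (5). These probabilities sum to at most $\varepsilon$.

Put $U_k=2(1+3\varepsilon)u_k$. With probability at least $1-\varepsilon$, there are therefore functions $f_0,\dots,f_K$ with
$$
f_k(o)=0,\qquad\mathcal D(f_k)\le U_k,\qquad|f_k-F|\le1/u_k\ \text{ on }S_k. \tag{11}
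$$

**Sampling Errors.** Let $e_k=\|\alpha_k-T_k(X,\cdot)\|$. Given $W_k$, the vector $\alpha_k$ is an average of independent vectors with mean $T_k(W_k,\cdot)$. The mean minimizes the expected squared distance. Hence (4) and Lemma 4 give
$$
\mathbb E\|\alpha_k-T_k(W_k,\cdot)\|^2\le\frac{\mathbb E\|\delta_{Z_{k,1}}-\delta_{W_k}\|^2}{N_k}=\frac2{N_k}\sum_{i\ge1}\frac1{\lambda_k+\nu_i}\le CM^2u_k^{-3/2}.
$$

The kernel from $X$ to $W_k$ is $T_{K+1}\cdots T_{k+1}$. Thus
$$
\mathbb E\big(\phi_i(X)-\phi_i(W_k)\big)^2=2\Big(1-\prod_{l=k+1}^{K+1}\frac{\lambda_l}{\lambda_l+\nu_i}\Big)\le\frac{4\nu_i}{\lambda_{k+1}}.
$$
Using (4) and $4\lambda\nu\le(\lambda+\nu)^2$, we obtain
$$
\mathbb E\|T_k(W_k,\cdot)-T_k(X,\cdot)\|^2\le\sum_{i\ge1}\frac1{\nu_i}\cdot\frac{\lambda_k^2}{(\lambda_k+\nu_i)^2}\cdot\frac{4\nu_i}{\lambda_{k+1}}\le\frac{\lambda_k}{\lambda_{k+1}}=e^{-\varepsilon u_k}.
$$
Together, these bounds give $\mathbb Ee_k^2\le CM^2u_k^{-3/2}$.

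For $k\ge1$, set
$$
\rho_k=e_k+e_{k-1}+\frac2{u_k},\qquad\tau_k=M^2u_k^{-5/4}.
$$
By (5), $\mathbb E\sum_k\rho_k^2/\tau_k\le C\sum_ku_k^{-1/4}\le C\varepsilon^3$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$
\sum_{k=1}^K\frac{\rho_k^2}{\tau_k}\le\varepsilon. \tag{12}
$$

**Extracting a Profile.** Let $\Omega$ be the event on which (10), (11) and (12) all hold. It has probability at least $1-4\varepsilon$. On $\Omega$, for $1\le j\le k$,
$$
|y_j-y_{j-1}|\le|T_jf_k(X)-T_{j-1}f_k(X)|+\rho_j\sqrt{U_k}.
$$

Write $\sigma_j=\Gamma_j(X,X)>0$, and define
$$
b_j=\frac{y_j-y_{j-1}}{\sigma_j+\tau_j}.
$$
Apply the inequality $\frac{(p+q)^2}{\sigma+\tau}\le\frac{p^2}\sigma+\frac{q^2}\tau$, followed by (7) and (12). On $\Omega$, for every $k$, this yields
$$
\sum_{j=1}^kb_j^2(\sigma_j+\tau_j)\le\mathcal D(f_k)+\varepsilon U_k\le(1+\varepsilon)U_k\le3u_k. \tag{13}
$$
In particular, $|b_k|\le\sqrt{3u_k/\tau_k}\le u_k^2$. By (5),
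$$
\sum_k|b_k|\tau_k\le\sqrt3\,M\sum_ku_k^{-1/8}\le C\varepsilon M.
$$
Also, (11) gives $|y_0|\le\sqrt{U_0}+1\le2\varepsilon^{-8}$. Since $\sum_kb_k(\sigma_k+\tau_k)=y_K-y_0$, we conclude that on $\Omega$,
$$
\sum_kb_k\sigma_k\ge h-2\varepsilon^{-8}-C\varepsilon M. \tag{14}
$$
If the right side is not positive, then (9) already holds.

Otherwise, put $a_k=(1-4\varepsilon)b_k\mathbf 1_\Omega$. For small $\varepsilon$,
$$
(1-4\varepsilon)^2(1+\varepsilon)^2(1+3\varepsilon)\le1-2\varepsilon.
$$
By (13) and $u_k=(1+\varepsilon)u_{k-1}$, the variables $(X,a_1,\dots,a_K)$ satisfy the assumptions of Lemma 5. That lemma and (14) give
$$
(1-4\varepsilon)^2\big(h-2\varepsilon^{-8}-C\varepsilon M\big)\le M+1.
$$
This proves (9), and hence Theorem 3. ∎
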